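# Exact Slack-Rescaled Inference on Noisy Attractive Grids: Polynomial with High Probability in Two Dimensions, NP-Hard in Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—For binary segmentation models with attractive interactions, margin rescaling with the Hamming loss requires one minimum cut. Known exact algorithms for slack rescaling take time exponential in the side length of the image. We show that on noisy data the difficulty depends on the dimension. We consider arbitrary attractive grid models with bounded scores and bounded range. Their unary scores receive Gaussian noise of fixed positive variance, with one term per site and one offset per true class. We give an algorithm that is always exact. In two dimensions, with probability at least 1 − ε, it needs only linearly many minimum cuts and an exhaustive search over a number of sites that does not depend on the image size. This holds for both rescalings and for smooth increasing functions of the normalized Hamming loss, with constants that are very large. Without noise, the two-dimensional problem is NP-hard for interactions of range two. In three dimensions, for all sufficiently small constant noise levels, no polynomial-time algorithm solves it with probability 1/2 unless NP = RP.**

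***Index Terms*—Loss augmented inference, structural support vector machines (SVM), slack rescaling, margin rescaling, graph cuts, smoothed analysis, random field Ising model.**

## I. Introduction

TRAINING a structural SVM requires the repeated solution of a *loss augmented inference* problem [1]. Under *margin rescaling* the loss is added to the score. The Hamming loss can then be absorbed into the unary terms, so attractive image models can be trained with graph cuts [2]. Under *slack rescaling*, which is often argued to be the better formulation, score and loss are multiplied. A basic question is whether this product can be maximized exactly at a comparable cost.

Sarawagi and Gupta [3] and Choi et al. [4] call a margin rescaling solver with varying weights on the loss. It is shown in [4] that such calls alone cannot guarantee an exact solution. Similarly, parametric graph cuts solve problems with a prescribed label count only for some of the counts [5]. Bauer et al. [6] obtained an exact algorithm for first-order sequences by adding an error counter to Viterbi's recursion. They also state a running time that is linear in the order of the model. That would cover images, but the underlying recursion is incorrect (Example 1). The correct extension [7] is exponential in the treewidth and takes $2^{O(\sqrt T)}$ time on a square image with $T$ sites.

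In this paper, we answer the question for attractive grid models with bounded scores, under Gaussian noise on the sites and on the two class means.

- In two dimensions, at every fixed noise level, exact inference takes polynomial time with probability tending to one. With probability $1-\varepsilon$, the optimum differs in a bounded number of sites from a margin-rescaled optimum with a suitable loss weight (Theorem 2).
- Without noise, the two-dimensional problem is NP-hard for range two (Proposition 2).
- In three dimensions, it remains NP-hard under weak constant noise, by a randomized reduction (Theorem 4).

Our algorithm follows the familiar scheme of solving a relaxation and fixing variables by their reduced costs. For random knapsack problems, an analysis of this kind goes back to [8]. The general smoothed analysis of [9] does not apply here, since it requires a pseudopolynomial algorithm. The difficulty is that interacting sites change their labels in groups. We prove that in two dimensions most sites belong to groups of bounded size, for arbitrary base scores and bounded attractive couplings (Theorem 1).

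This is a form of the Imry–Ma phenomenon [10], which Aizenman and Wehr made rigorous [11]. Our averaging over scales follows an idea of Dario, Harel and Peled [12]. Much stronger decay estimates are known for the homogeneous nearest-neighbor model [13], [14], but they rely on planarity and lattice symmetries, which our models lack. For three dimensions, we build on the contour estimate of Fisher, Fröhlich and Spencer [15] and the sign-reversal argument of Ding and Zhuang [16].

Section II introduces the model. Section III presents the algorithm and its guarantees, and Section IV gives the hardness results. Section V discusses limitations. The longer proofs are in the appendices.

## II. Grid Labeling in a Nutshell

### A. Attractive Models

Let $V=\{1,\dots,n\}^d$ and $T=|V|$. We identify a binary labeling with the set $Z\subseteq V$ of sites labeled 1. For a vector $u$ we write $u(Z)=\sum_{v\in Z}u_v$. For a fixed input and weight vector, the score is

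$$F(Z)=u(Z)-\operatorname{cut}(Z),\qquad \operatorname{cut}(Z)=\sum_{v\in Z,\;w\notin Z}J_{vw}. \tag{1}$$

The couplings $J_{vw}=J_{wv}\in[0,1]$ vanish when $\|v-w\|_\infty$ exceeds the *range* $r$. They are otherwise arbitrary, so the interaction graph need not be planar. We call distinct sites within distance $r$ *neighbors*.

One minimum cut maximizes $F$, also when some labels are clamped. Since $F$ is supermodular, its maximizers are closed under union and intersection.

### B. Margin and Slack Rescaling

Let $Y$ be the true labeling and $y$ its indicator vector. With $a_v=1-2y_v$, the Hamming loss is

$$k(Z)=|Z\triangle Y|=a(Z)+|Y|.$$

Put $S(Z)=1+F(Z)-F(Y)$. Loss augmented inference maximizes

$$H(Z)=S(Z)\odot T\,h\big(k(Z)/T\big),\qquad \odot\in\{+,\cdot\}. \tag{2}$$

The sum corresponds to margin rescaling and the product to slack rescaling. Throughout, $h$ is twice continuously differentiable and nondecreasing on $[0,1]$, with $h(0)=0$ and $h>0$ elsewhere. The identity gives the plain Hamming loss.

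### C. Relation to Label Sequences

Read row by row, a square image is a sequence whose score is decomposable of order $\ell=O(r\sqrt T)$. The recursion in [6, Theorem 2] keeps one prefix for each last label and error count. This does not suffice for $\ell\ge2$.

**Example 1.** *Take three labels, the true sequence $(3,3,3)$, and the terms $g_1=\mathbb 1_{[\hat y_1=1]}$, $g_2=0$, $g_3=2\cdot\mathbb 1_{[\hat y_1=2]}$. The best sequence with one error and last label 3 is $(2,3,3)$, with score 2. The recursion discards the prefix $(2,3)$ in favor of $(1,3)$ and returns 1.*

### D. Noise

An adversary chooses $Y$, the couplings, and base scores $|b_v|\le W$. The unary scores are then

$$u_v=b_v+\xi_v+\eta_{y_v}, \tag{3}$$

where $\xi_v\sim\mathcal N(0,\sigma^2)$ and $\eta_0,\eta_1\sim\mathcal N(0,\sigma'^2)$ are independent. The $\xi_v$ model pixel noise. The two offsets model variation in the mean intensities of background and foreground. Both variances may be arbitrarily small constants.

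Upper bounds count arithmetic operations on real numbers and evaluations of $h$. Lower bounds concern Turing machines that read the binary digits of the scores.

## III. Inference in Two Dimensions

### A. Linear Inference and Avalanches

Add a common bias $t$ to all unary scores. Except at finitely many $t$, the maximizer of $F(Z)+t|Z|$ is unique. As $t$ increases, it runs through a chain $\emptyset=Z_0\subset Z_1\subset\dots\subset Z_j=V$ [17].

**Definition 1** (Avalanches)**.** *The sets $Z_i\setminus Z_{i-1}$ are the **avalanches** of $F$. They partition $V$.*

Without noise, the whole image can be a single avalanche. Any fixed amount of site noise changes this.

**Theorem 1.** *Let $d=2$ and $u_v=b_v+\xi_v$, where the $b_v$ are arbitrary real numbers. For $s\ge16$, the expected number of sites in avalanches of size greater than $s$ is at most*

$$\frac{CT}{\sqrt{\log\log s}},$$

*where $C$ depends only on $r$ and $\sigma>0$.*

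The proof is given in Appendix A.

### B. Loss Augmented Inference

Let $L(k)=\max\{S(Z):k(Z)=k\}$. This is the table that [6] computes for first-order sequences. Let $\hat L$ be its least concave majorant on $[0,T]$. The vertices of $\hat L$, and labelings attaining them, can be found with $O(T)$ minimum cuts [18].

We call the interval $[k_1,k_2]$ between two consecutive vertices a *segment*. If its slope is $-\lambda$, both endpoint labelings maximize $G=F+\lambda k$.

**Definition 2** (Soft sites)**.** *For a given segment, the **deficit** of $Z$ is $\max G-G(Z)$. A site is **$g$-soft** if both of its labels occur among the labelings of deficit at most $g$.*

The soft sites are found with $T$ minimum cuts, by clamping each site to the opposite of its label at the left endpoint. Define the upper bound

$$U(k)=\hat L(k)\odot Th(k/T).$$

**Algorithm 1** (Loss Augmented Graph Cut) Find a maximizer of (2)

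**Input:** scores $u$, couplings $J$, true labeling $Y$, function $h$

**Output:** an optimal labeling $Z^*$

{Relaxation: solve the problem on the vertices}

1: compute $\hat L$ and its vertex labelings
2: $Z^*\leftarrow$ the vertex labeling with the largest $H$; $\ H_0\leftarrow H(Z^*)$

{Correction: a segment is *active* if $U(k)>H_0$ for an integer $k$ in it}

3: **for** each active segment $[k_1,k_2]$ **do**
4: &emsp; **if** $\odot=+$ **then** $g\leftarrow\max_{k_1<k<k_2}\,(U(k)-H_0)$
5: &emsp; **else** $g\leftarrow\max_{k_1<k<k_2}\,(U(k)-H_0)/(Th(k/T))$
6: &emsp; try all labels on the $g$-soft sites, keeping the left endpoint's labels elsewhere
7: &emsp; update $Z^*$ whenever $H$ improves
8: **end for**
9: **return** $Z^*$

**Proposition 1.** *Algorithm 1 returns a maximizer of (2) on every input.*

*Proof:* Suppose that $H(Z)>H_0$, and put $k=k(Z)$. Since $U(k)\ge H(Z)$, the integer $k$ is interior to an active segment. There the deficit of $Z$ equals $\hat L(k)-S(Z)$, which is at most $g$ by lines 4 and 5. Thus $Z$ differs from the left endpoint only at $g$-soft sites, and line 6 examines it. □

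The following is our main result.

**Theorem 2.** *Let $d=2$, and fix $r$, $W$, $h$ and $\sigma,\sigma'>0$. For every $\varepsilon>0$ there is a number $m$, independent of $T$ and of the adversary's choices, with the following property. Under the noise (3), and for either rescaling, with probability at least $1-\varepsilon$ there are at most $m$ active segments, each with at most $m$ soft sites.*

*In that case, Algorithm 1 uses $O(mT)$ minimum cuts and tries at most $m2^m$ labelings in line 6. In particular, its running time is bounded by a fixed polynomial in $T$ with probability tending to one.*

Almost the entire table $L$ is accessible in the same way.

**Theorem 3.** *Let $d=2$, and fix $r$, $W$ and $\sigma,\sigma',\varepsilon>0$. There is a polynomial-time algorithm that, for each $k$, either returns a labeling attaining $L(k)$ or abstains. Under the noise (3), it abstains for at most $\varepsilon T$ values of $k$ in expectation. For size constraints, that is, for $Y=\emptyset$, this also holds with $\sigma'=0$.*

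Both theorems are proved in Appendix B.

## IV. Hardness Results

In this section $Y=\emptyset$, $h$ is the identity and $\odot=\cdot$, so that $H(Z)=|Z|(1+F(Z))$.

We reduce from the following problem. There is a constant $\gamma\in(0,1/2]$ such that it is NP-hard to find, in a cubic graph, an independent set of at least $1-\gamma$ times the maximum size [19]. Let the graph have $N$ vertices, with $N$ large, and independence number $\alpha N$. Then $1/4\le\alpha\le1/2$. By trying all values, we may assume that $\alpha$ is known. Put $\rho=\alpha-\gamma/10$.

### A. A Network of Cells

Replace each vertex by $q=N^4$ copies, and each edge by a complete bipartite graph. The resulting graph $\Gamma$ is $3q$-regular and has $M=Nq$ vertices.

Each vertex of $\Gamma$ is represented by a *body*. A body consists of two paths of *cells* joined by one link, and all paths in the network have the same length. Path edges and links have weight $4M$. Any two bodies that are *not* adjacent in $\Gamma$ are joined by one edge of weight 1.

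For a set $P$ of cells, let $c(P)$ be the weight of its cut, and let $\|P\|$ be its size measured in bodies. Order the cells body by body and along the paths, beginning with the copies of a maximum independent set. We call the initial parts of this order *prefixes*.

**Lemma 1.** *Let $P'$ be a prefix with $\big|\|P'\|/M-\rho\big|\le\gamma/10$. Suppose that $\big|\|P\|-\|P'\|\big|\le1$ and $c(P)\le c(P')+1$. Then an independent set of size at least $(1-\gamma)\alpha N$ can be computed from $P$ in polynomial time.*

*Proof:* Put $\psi(x)=x(M-3q-x)$, which is $2M$-Lipschitz on $[0,M]$. A union of $j$ bodies that spans $e$ edges of $\Gamma$ has cut weight $\psi(j)+2e$.

Let $P$ contain $j$ full bodies, spanning $e$ edges, and let it split $i$ further bodies. Then

$$c(P)\ge4Mi+\psi(j)+2e-Mi\ge\psi(\|P\|)+2e+Mi.$$

Since $\|P'\|\le\alpha M$, the full bodies of $P'$ span no edge. At most one body is split by $P'$, and at most two of its heavy edges are cut. Hence $c(P')\le\psi(\|P'\|)+11M$. It follows that $2e+Mi\le14M$.

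Take the original vertices with more than $\sqrt{7M}$ full bodies in $P$. They are independent because $e\le7M$. Their number is at least

$$\frac{\|P\|-14-N\sqrt{7M}}q\ge(\alpha-\gamma/5)N-1\ge(1-\gamma)\alpha N.\qquad\square$$

To steer the size of the optimum, we use uncoupled sites, which we call *ballast*. Let them form a fraction $\nu\in[1/2,3/4]$ of the grid. Give them the base score $1+2\rho(1-\nu)/\nu\in[1,2]$, and give all other sites the base score $-1$.

**Lemma 2.** *Let $1/T\le\delta\le1$ and $\sum_v|u_v-b_v|\le\delta T$. Suppose that some subset of the non-ballast sites has cut at most $\delta T$ and contains a fraction $\rho\pm\delta$ of them. Then every maximizer of $H$ contains a fraction $\rho\pm O(\sqrt\delta)$ of the non-ballast sites.*

*Proof:* Put $\kappa_0=\nu+\rho(1-\nu)$. If $Z$ has $\kappa T$ sites and omits $\kappa'T$ ballast sites, then $b(Z)/T\le2\kappa_0-\kappa-2\kappa'$, with equality when $\kappa'=0$. Therefore

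$$H(Z)/T^2\le\kappa_0^2-(\kappa-\kappa_0)^2-2\kappa\kappa'+2\delta.$$

The given subset, together with all the ballast, attains at least $\kappa_0^2-3\delta$. A maximizer thus satisfies $(\kappa-\kappa_0)^2+2\kappa\kappa'\le5\delta$. Since $\kappa_0\ge1/2$, the claim follows. □

### B. Two Dimensions without Noise

**Proposition 2.** *Without noise, slack-rescaled inference with the Hamming loss is NP-hard for $d=r=W=2$.*

*Proof:* On the grid of side $2M$, let body $i$ consist of the paths

$$\{(2j-1,2i):1\le j\le M\}\quad\text{and}\quad\{(2i,2j):1\le j\le M\}.$$

The first path of any body touches the second path of every body, so all links and edges can be realized. Divide their weights by $9M^3$, which makes every cut at most 1. The remaining half of the grid is ballast.

Let $P$ be the non-ballast part of a maximizer, and let $P'$ be the prefix of the same size. Lemma 2 with $\delta=1/M$ gives $\|P\|/M=\rho+o(1)$. Replacing $P$ by $P'$ changes only the cut term of $H$, so $c(P)\le c(P')$. Now apply Lemma 1. □

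### C. Three Dimensions with Noise

We now replace each cell by a cube that behaves like a single label despite the noise. Let $Q=\{1,\dots,R\}^3$ with nearest-neighbor edges. For $x\in\{\pm1\}^Q$, put

$$E_Q(x)=\sum_{\{v,w\}\text{ edge}}x_vx_w+\sum_v\xi_vx_v,\qquad D_Q(x)=\max E_Q-E_Q(x).$$

Give each site the weight $\omega_v=1/R+\mathbb 1_{[v\text{ is on the surface of }Q]}$, and let $\operatorname{dist}(x,x')=\omega(\{x\ne x'\})$. The *overlap* of two touching cubes is the sum of $x_vx_w$ over the $R^2$ pairs across their common face.

**Lemma 3.** *There is a function $\theta(\sigma)$, tending to zero with $\sigma$, such that the following holds for small $\sigma>0$ and large $R$. There are numbers $m_R\in[(1-\theta)R^3,R^3]$ and $\chi_R\ge R^2/2$, and states $x^+,x^-$ determined by the noise in $Q$, such that with probability $1-O(R^{-1/50})$:*

*(a) $D_Q(x^\pm)\le2R^{1.6}$ and $\big|\sum_vx_v^\pm\mp m_R\big|\le R^2$;*

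*(b) every $x$ satisfies $D_Q(x)\ge R^{-0.1}\min_{s=\pm}\operatorname{dist}(x,x^s)-R^{1.85}$;*

*(c) for a given touching cube with independent noise, the states with signs $s,s'$ have overlap within $R^{1.5}$ of $ss'\chi_R$.*

The proof is given in Appendix C.

**Theorem 4.** *There is $\sigma_0>0$ with the following property. Let $d=3$, $r=1$, $W=2$, $0<\sigma\le\sigma_0$ and $0\le\sigma'\le\sigma_0$. Suppose that a polynomial-time algorithm solves slack-rescaled inference with the Hamming loss with probability at least $1/2$ under (3), for every choice of the adversary. Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof:*

**Construction.** Put $R=M^{1000}$ and $J_0=R^{-1/9}$. Divide the grid of side $2MR$ into cubes of side $R$. Writing $[M]=\{1,\dots,M\}$, body $i$ consists of the two plates of cubes

$$\{i\}\times[M]\times[M]\quad\text{and}\quad[M]\times\{i\}\times\{M+1,\dots,2M\}.$$

Each plate is traversed by a snake-shaped path. Every plate of the first kind touches every plate of the second kind, so the network can be realized. A network edge $e$ of weight $c_e$ becomes the coupling $J_0c_e$ on all pairs across the corresponding face. Note that $\sum_ec_e\le9M^4$.

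Subdivide 16 unused cubes into *fillers* of side $R^{0.9}$. Nearest neighbors within a cell or a filler have coupling 1, and all remaining couplings are zero. The sites outside the cells and fillers are ballast.

With probability at least $0.99$, the following all hold:

- Lemma 3 holds for every cell and every network edge.
- Its part (a) holds for at least half of the fillers, which we call *good*.
- The noise satisfies $\sum_v|u_v-b_v|\le5\sigma_0T$.

Assume this event, and let $x^*$ be an optimal labeling in $\pm1$ notation. Unions of cells have cut $o(T)$. By Lemma 2, a fraction $\rho\pm O(\sqrt{\sigma_0})$ of the non-ballast sites of $x^*$ is positive.

Among labelings with the same ballast labels and the same number of positive sites, $2F$ differs by a constant from

$$\sum_{\text{cells and fillers }Q}E_Q(x)+J_0\sum_ec_e\operatorname{overlap}_e(x). \tag{4}$$

Hence $x^*$ maximizes (4) in this class.

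**A competitor.** Copy the ballast labels of $x^*$. Put all cells and good fillers into their states $x^-$, and the other fillers into their optimal states. Switch cells to $x^+$ in the prefix order for as long as the number of positive sites does not exceed that of $x^*$. This gives a prefix $P'$. If $\sigma_0$ is small in terms of $\gamma$, then $\big|\|P'\|/M-\rho\big|\le\gamma/10$.

Fewer than $R^3$ positive sites are now missing, and the good fillers can supply at least $4R^3$. Switch them from $x^-$ to $x^+$ one after another, site by site in lexicographic order, until the count is exact.

At most one filler is left in a mixed state. Adding the energies of this state and of the complementary mixture shows that its value of $D_Q$ is at most $D_Q(x^+)+D_Q(x^-)+O(R^{1.8})$. By (a), the competitor therefore has

$$\sum_QD_Q=O\big(M^3R^{1.6}+R^{0.3}R^{1.44}+R^{1.8}\big)=o(J_0R^2).$$

**Comparison.** Since $x^*$ is at least as good in (4), we get $\sum_QD_Q(x^*)\le19M^4J_0R^2$. By (b), each cell of $x^*$ is within distance $20M^4R^{2-1/90}$ of $x^+$ or $x^-$. Let $P$ be the set of cells close to $x^+$. It can be read off by majority vote.

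Replacing all cells by their nearby states changes the number of positive sites by $O(M^7R^{3-1/90})=o(R^3)$. The fillers have total volume $16R^3$. By (a), the sizes of $P$ and $P'$ thus differ by $O(1)$ cells.

The same replacement changes the weighted sum of overlaps by $O(M^8R^{2-1/90})=o(R^2)$. Comparing (4) once more, using (c) and $D_Q(x^*)\ge0$, gives

$$2J_0\chi_R\big(c(P)-c(P')\big)\le o(J_0R^2).$$

Lemma 1 now yields the required independent set.

The reduction samples the noise itself, with negligible error in the digits that are read, and succeeds with probability at least $0.48$. Its output can be checked, so repetition gives $\mathrm{NP}\subseteq\mathrm{BPP}$. This implies $\mathrm{NP}=\mathrm{RP}$. □

## V. Conclusion and Discussion

For attractive image models under the noise (3), exact slack rescaling reduces, with probability $1-\varepsilon$, to graph cuts and a search of bounded size. The statement fails without noise, and it fails for volumetric data under weak noise, unless NP = RP. The reason is a comparison of two quantities. The noise in a box of side $R$ has order $R^{d/2}$, and the interaction with its surroundings has order $R^{d-1}$. The first keeps pace with the second precisely when $d\le2$.

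The positive results are asymptotic. Our bound on $m$ is far too large to predict practical running times, and we do not bound the expected time. The scores must also be chosen independently of the noise. This excludes a weight vector that has already been fitted to the same noisy example, although Algorithm 1 remains exact there.

We leave open whether the class offsets can be removed from Theorem 2. It is also open whether the theorem extends to losses that depend on two counts, such as the Jaccard loss.

## Appendix A
## Proof of Theorem 1

For a vector $a\in\mathbb R^V$, consider the convex function

$$\Phi(t,x)=\max_Z\big[F(Z)+t|Z|+x\,a(Z)\big].$$

Its maximal regions of linearity are polygons. We call their common sides *walls*.

Inside a polygon, all maximizers have the same size. Since they are closed under union, the maximizer is unique. On the relative interior of a wall between maximizers $Z_1,Z_2$, every maximizer has size between $|Z_1|$ and $|Z_2|$. This applies to $Z_1\cup Z_2$, so the two sets are nested.

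Let $A_e$ be their difference across the wall $e$. Then $e$ lies on a line $|A_e|t+a(A_e)x=\text{const}$. Along $e$ we therefore have

$$|dt|=\frac{|a(A_e)|}{|A_e|}\,|dx|. \tag{5}$$

For all but finitely many $x$, the avalanches of $F+xa$ are the sets $A_e$ of the walls crossed as $t$ varies.

**Lemma 4.** *For every $B\subseteq V$,*

$$\int_{\mathbb R}\ \sum_{A}\frac{|A\cap B|\,|A\setminus B|}{|A|}\,dx\le2\operatorname{cut}(B),$$

*where $A$ runs over the avalanches of $F(Z)+x|Z\cap B|$.*

*Proof:* Take $a=\mathbb 1_B$. By (5), the left side equals $\int\sum_e|A_e\setminus B|\,dt$, where the sum is over the walls crossed as $x$ varies at fixed $t$.

As $x$ increases, the maximizer grows. It starts disjoint from $B$ and ends containing $B$. The sum is thus $\Phi_1'(t)-\Phi_0'(t)$ for almost every $t$, where

$$\Phi_0(t)=\max_{Z\subseteq V\setminus B}\big[u(Z)+t|Z|-\operatorname{cut}(Z)\big],$$

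and $\Phi_1$ is defined in the same way with $\operatorname{cut}(Z\cup B)$. The claim follows from $|\Phi_1-\Phi_0|\le\operatorname{cut}(B)$. □

*Proof of Theorem 1:* Let $p$ be the largest integer with $2\cdot4^{p4^p}\le s$. Then $p=\Theta(\log\log s)$, and we may assume $p\ge4$. Put $j^*=p4^p$.

If $n\le2^{j^*}$, no avalanche has more than $s$ sites. Otherwise, pad the grid with uncoupled sites until $2^{j^*}$ divides its side. This at most quadruples $T$ and shrinks no avalanche.

**One square.** Let $B$ be a dyadic square of side $2^j$ with $j\le j^*$. Let $\varrho_B$ be the fraction of its sites that lie in avalanches larger than $s$. Such an avalanche has at least half of its sites outside $B$. Lemma 4 therefore gives

$$\int\varrho_B(\xi+x\mathbb 1_B)\,dx\le\frac{4\operatorname{cut}(B)}{4^j}.$$

The variable $\zeta_B=\xi(B)/(\sigma2^j)$ is standard normal and independent of the component of $\xi$ orthogonal to $\mathbb 1_B$. Fix that component. Since $\operatorname{cut}(B)\le4r(2r+1)^22^j$, we obtain

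$$\int\varrho_B\,d\zeta_B\le\kappa:=16r(2r+1)^2/\sigma. \tag{6}$$

The bound does not depend on $j$. This is where $d=2$ is used.

Let $\varphi$ be the standard normal density, and define

$$w(z)=\frac{\mathbb 1_{[|z|\le\sqrt p]}}{2\sqrt p\,\varphi(z)}.$$

Then $\mathbb Ew(\zeta_B)=1$ and $\operatorname{Var}w(\zeta_B)\le\sup w\le e^{p/2}$. By (6),

$$\mathbb E[\varrho_Bw(\zeta_B)]\le\frac{\kappa}{2\sqrt p}. \tag{7}$$

**Many scales.** Define random functions on $V$ by $\varrho_j(v)=\varrho_B$ and $\phi_j(v)=1-w(\zeta_B)$, where $B\ni v$ has side $2^j$. Use the inner product $\langle f,f'\rangle=\mathbb E\,\frac1{|V|}\sum_vf(v)f'(v)$.

The $\varrho_j$ are orthogonal projections of $\varrho_0$ onto decreasing subspaces. Hence

$$\sum_{i=0}^{4^p-1}\|\varrho_{ip}-\varrho_{(i+1)p}\|^2\le1,$$

and some $j=ip$ satisfies $\|\varrho_j-\varrho_{j+p}\|\le2^{-p}$.

We have $\|\phi_j\|\le e^{p/4}$. On a square of side $2^{j+p}$, the function $\varrho_{j+p}\in[0,1]$ is constant, while the average of $\phi_j$ is an average of $4^p$ independent centered variables. So the Cauchy–Schwarz inequality bounds both $\langle\varrho_j-\varrho_{j+p},\phi_j\rangle$ and $\langle\varrho_{j+p},\phi_j\rangle$ by $2^{-p}e^{p/4}$.

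Together with (7), this shows that the expected fraction of sites in large avalanches is

$$\langle\varrho_j,1\rangle\le\frac\kappa{2\sqrt p}+2^{1-p}e^{p/4}=O(p^{-1/2}).\qquad\square$$

## Appendix B
## Proofs of Theorems 2 and 3

We may assume that $T$ is large. For bounded $T$, Theorem 2 holds by enlarging $m$, and Theorem 3 holds by exhaustive search.

Write $\eta_{y_v}=\beta+\tau a_v$, where $\beta$ and $\tau$ are independent centered Gaussians of variance $\sigma'^2/2$. Let $F_0$ be the score without the offsets. Up to a constant,

$$F(Z)+\lambda k(Z)=F_0(Z)+\beta|Z|+\mu\,a(Z),\qquad \mu=\lambda+\tau. \tag{8}$$

The offset $\tau$ only adds $\tau k$ to $\hat L(k)$. Thus the segments, their parameters $\mu$ and their deficits are determined by $(\xi,\beta)$.

For a segment, let $A$ be the set of sites where its endpoint labelings differ. Almost surely, these labelings are the maximizers on the two sides of a wall, for the score $F_0$ and $(t,x)=(\beta,\mu)$. They are then nested, and the segment has length $|a(A)|\le|A|$. Call the segment *large* if $|A|>s$, and *small* otherwise.

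**Lemma 5.** *For fixed $K$, the large segments with $|\mu|\le K$ have expected total length $O(T/\sqrt{\log\log s})$.*

*Proof:* Fix $\xi$ and integrate the total length over $\beta$. By (5) and $|a(A_e)|\le|A_e|$, the result is

$$\sum_{e:|A_e|>s}\ \int_{e\cap\{|\mu|\le K\}}|a(A_e)|\,|d\beta|\ \le\ \sum_{e:|A_e|>s}\ \int_{e\cap\{|\mu|\le K\}}|A_e|\,|d\mu|.$$

The right side is the integral over $\mu\in[-K,K]$ of the number of sites in avalanches of $F_0+\mu a$ that are larger than $s$. Apply Theorem 1 for each $\mu$, and use the fact that $\beta$ has bounded density. □

**Lemma 6.** *Fix $s$ and $\Lambda$. The small segments with more than $m$ sites that are $(\Lambda/T)$-soft have expected total length at most $CT/m$, where $C=C(r,\sigma,s,\Lambda)$.*

*Proof:* We first show that $A$ is almost surely connected in the neighbor graph. Suppose that it splits into two parts with no neighbors between them. Adding either part to the smaller endpoint labeling changes (8) by a nonpositive amount. The two amounts sum to zero, so both vanish. Since $a(A)\ne0$, eliminating $\mu$ gives one of finitely many nontrivial affine equations in $\xi$. This has probability zero.

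A *pattern* $\pi$ consists of a connected set $A$, with $|A|\le s$ and $a(A)\ne0$, and of labels for its outside neighbors. The neighbor graph has bounded degree, so there are at most $C_r^sT$ patterns. Let $\mu_\pi$ be the value of $\mu$ at which switching all of $A$ from 0 to 1, with these surrounding labels, leaves (8) unchanged. It depends only on $\beta$ and the noise in $A$. Every small segment has $\mu=\mu_\pi$ for some pattern, and distinct segments have distinct $\mu$.

Fix $\pi$ and a site $v\notin A$. At $\mu_\pi$, the difference between the best values of (8) with and without $v$ is $\xi_v$ plus a quantity independent of $\xi_v$. So $v$ is $(\Lambda/T)$-soft with probability at most $\Lambda/(\sigma T)$. By Markov's inequality, more than $m$ sites are soft at $\mu_\pi$ with probability at most $(s+\Lambda/\sigma)/m$. Multiply by the number of patterns and by the maximal length $s$. □

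*Proof of Theorem 2:* Put $\Delta=(2r+1)^2$, which bounds the total coupling at a site. Choose constants $K_0$ and $c_0>0$ so that the following event $\mathcal E$ has probability at least $1-\varepsilon/2$:

- $|\beta|,|\tau|\le K_0$ and $\sum_v|\xi_v|\le K_0T$;
- at least $c_0T$ sites satisfy $a_v\xi_v>W+2K_0+\Delta$.

Below, $C$ may depend on $\varepsilon$ and the fixed parameters, but not on $T$, $s$ or $m$. On $\mathcal E$, we have $|\hat L|\le CT$.

Suppose that $\mathcal E$ holds and that $[k_1,k_2]$ is active. As a function of a real variable, $U$ then has an interior maximum at some $k=xT$, with $U(k)>H_0$ and $U'(k)=0$.

**Case 1: $\odot=+$.** Here $\lambda=h'(x)$. Hence $|\mu|\le C$ and

$$\tau=\mu-h'(x). \tag{9}$$

Since $|U''|\le C/T$ and $U(k_1),U(k_2)\le H_0$, line 4 gives $g\le C(k_2-k_1)^2/T$.

**Case 2: $\odot=\cdot$.** Since $H_0\ge H(Y)=0$, we have $\hat L(k)>0$. Stationarity gives

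$$\lambda=\frac{\hat L(k)h'(x)}{Th(x)}\ge0.$$

Every maximizer of $F+\lambda k$ is then wrong at all the sites in the second condition of $\mathcal E$. Thus $k_1\ge c_0T$, and $h\ge h(c_0)>0$ on the segment. It follows that $\lambda\le C$ and $|\mu|\le C$.

Write $\hat L(k)=cT-\lambda k$ on the segment. The intercept $c$ does not depend on $\tau$, and $|c|\le C$. Stationarity becomes

$$\tau=\mu-\frac{c\,h'(x)}{h(x)+xh'(x)}. \tag{10}$$

Moreover, $|U''|=|-2\lambda h'+\hat Lh''/T|\le C$. So line 5 also gives $g\le C(k_2-k_1)^2/T$.

**Conclusion.** Condition on $(\xi,\beta)$. The restrictions on $\mu$, $c$ and $k_1$ just derived do not involve $\tau$. Under them, the right sides of (9) and (10) are $C$-Lipschitz in $x\in[k_1/T,k_2/T]$. Since $\tau$ has bounded density,

$$\Pr\big[\mathcal E\text{ holds and }[k_1,k_2]\text{ is active}\ \big|\ \xi,\beta\big]\le C\,\frac{k_2-k_1}T\,\mathbb 1_{[|\mu|\le C]}. \tag{11}$$

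Summing (11) over all segments and using Markov's inequality, the probability that $\mathcal E$ holds and more than $m$ segments are active is at most $C/m$.

On $\mathcal E$, a small active segment has $g\le Cs^2/T$. So an active segment with more than $m$ soft sites is counted by Lemma 5, or by Lemma 6 with $\Lambda=Cs^2$. By (11), the total failure probability is at most

$$\frac\varepsilon2+\frac C{\sqrt{\log\log s}}+\frac{C(s)}m.$$

Choose first $s$ and then $m$. □

*Proof of Theorem 3:* Put $g=\Lambda/T$. For each segment with at most $m$ sites that are $g$-soft, enumerate their labels as in Algorithm 1. For each $k$ in the segment, return the best labeling found with that count, provided that its deficit is at most $g$. Any better labeling would also have been enumerated, so every answer is correct.

We choose the constants so that each of the following five causes accounts for at most $\varepsilon T/5$ abstentions in expectation.

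1. *$|\beta|>K_0$.* Choose $K_0$ large, and assume $|\beta|\le K_0$ below.

2. *Segments with $|\mu|>K$.* If $|\xi_v|<K-W-K_0-\Delta$, then $v$ is wrong in every maximizer with $\mu>K$, and correct in every maximizer with $\mu<-K$. The total length of these segments is thus at most twice the number of other sites. Choose $K$ large.

3. *Large segments with $|\mu|\le K$.* Choose $s$ by Lemma 5.

4. *Small segments with $|\mu|\le K$ in which some count is not attained with deficit at most $g$.* Fix a pattern, and condition on $\beta$ and the noise in $A$, with $|\mu_\pi|\le K$. Select $\Omega(T)$ sites whose closed neighborhoods are disjoint from each other and from $A$. Call such a site *spare* if both of the following hold:
   - Its neighbors have noise below $-(W+K_0+K+\Delta)$, which forces their labels to 0.
   - Given these labels, its correct label beats its wrong label in (8) by an amount in $(0,g/s]$.

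   These events are independent over the selected sites, and each has probability $\Omega(g/s)$. By Chebyshev's inequality, fewer than $s$ sites are spare with probability at most $C(s)/\Lambda$. If at least $s$ are spare, then changing $k-k_1$ of them in the left endpoint attains the count $k$ with deficit at most $g$. Sum over the patterns and choose $\Lambda$ large.

5. *Small segments with more than $m$ soft sites.* Choose $m$ by Lemma 6.

If $Y=\emptyset$, the offsets only add $\eta_0k$ to $L(k)$. They change neither the segments nor the deficits, so they can be omitted. □

## Appendix C
## Proof of Lemma 3

Connectivity now refers to nearest-neighbor edges. Let $\partial A$ be the set of edges between $A$ and $Q\setminus A$. For $|A|\le|Q|/2$, the isoperimetric inequality in a cube gives

$$|A|\le C|\partial A|^{3/2},\qquad |A|\le CR|\partial A|,\qquad \omega(A)\le C|\partial A|. \tag{12}$$

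The last bound holds because a face of $Q$ contains at most $|\partial A|+|A|/R$ sites of $A$.

If $Q\setminus A$ has a component with more than half of the sites, we call the complement of that component the *hull* of $A$. A set with $|A|=o(R^3)$ and $|\partial A|=o(R^2)$ has a hull, and so do its subsets. Otherwise, summing (12) over the components would give $|Q\setminus A|\le CR|\partial A|$.

A *contour* is a set $\partial A$ for which both $A$ and $Q\setminus A$ are connected. It is *broken* in $x$ if all its edges join opposite signs. A *cluster* of $x$ is a maximal connected set of equal signs.

Put $f=R^{-1.4}$ and $E^\pm(x)=E_Q(x)\pm f\sum_vx_v$. Let $x^\pm$ be the almost surely unique maximizer of $E^\pm$, and let $D^\pm=\max E^\pm-E^\pm$. Then

$$|D^\pm-D_Q|\le2R^{1.6}, \tag{13}$$

which proves the first part of (a).

**Step 1: Broken contours are expensive.** We follow [16] and use two published results.

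(i) Let $g$ be independent standard Gaussians on $\mathbb Z^3$. Let $A$ range over the finite connected sets that contain the origin and have connected complement. Then the supremum of $|g(A)|$ divided by the number of boundary edges of $A$ has a Gaussian tail, and hence finite mean [15].

(ii) Let $(X_t)$ be indexed by a finite set of vectors containing 0, with $X_0=0$ and $\|X_t-X_{t'}\|_{\psi_2}\le K\|t-t'\|_2$. Then, with probability at least $1-2e^{-z^2}$,

$$\sup_t|X_t|\le CK\Big(\mathbb E\sup_t\langle g,t\rangle+z\sup_t\|t\|_2\Big).$$

This is Talagrand's comparison inequality [20, Sections 8.5–8.6].

Let $\mathcal A(v,p)$ consist of the connected sets $A\subseteq Q$ that contain $v$, have $|\partial A|=p$, and have, in $\mathbb Z^3$, a connected complement and at most $Cp$ boundary edges. Every contour of size $p$ has a side in some $\mathcal A(v,p)$. If the larger side meets the surface of $Q$, take the smaller side and use (12). Otherwise take the larger side.

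Let $\Phi(\xi)$ be the maximum of $E^+$ or of $E^-$ over any fixed set of configurations. Let $\xi^A$ be $\xi$ with its signs reversed on $A$. Given the noise outside $A\triangle A'$, the difference $\Phi(\xi^A)-\Phi(\xi^{A'})$ is an odd function of the remaining noise, with Lipschitz constant $2|A\triangle A'|^{1/2}$. By Gaussian concentration, (ii) applies to the vectors $\mathbb 1_A$ with $K=C\sigma$. Using (i) and $|A|\le Cp^{3/2}$, we obtain for small $\sigma$

$$\Pr\big[\exists A\in\mathcal A(v,p):\ \Phi(\xi^A)-\Phi(\xi)>p/2\big]\le2e^{-c\sqrt p/\sigma^2}. \tag{14}$$

Suppose that $\partial A$ is broken in $x$. Reversing both $x$ and $\xi$ on $A$ increases $E^\pm$ by at least $2p-2f|A|\ge3p/2$, since $|A|\le CRp$.

Put $p_0=R^{1/100}$, and sum (14) over all $v$ and all $p\ge p_0$. Except with probability smaller than any power of $1/R$, every $x$ satisfies

$$\text{each broken contour of }x\text{ with size }p\ge p_0\text{ has }p\le\min\{D^+(x),D^-(x)\}. \tag{15}$$

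We assume (15) from now on.

**Step 2: A dominant cluster.** Suppose that all broken contours of $x$ have size at most $p=o(R^2)$. We claim that some cluster, the *sea*, has the following property: every component $A$ of its complement has $|\partial A|\le p$ and $|A|\le Cp^{3/2}$.

If $B$ is a connected union of clusters, each component of $Q\setminus B$ is a side of a broken contour. So the hull of $B$, if it exists, has boundary at most $p$ and volume $o(R^3)$. The union of two such hulls again has a hull. If every cluster had a hull, adding adjacent clusters one at a time would show that $Q$ has a hull, which is impossible. Hence some cluster has no hull, and by (12) it is a sea.

In particular, $x^+$ and $x^-$ have seas, and all their other clusters have at most $Cp_0^{3/2}\le R^{1/50}$ sites.

**Step 3: Proof of (a) and (c).** Let $B_v$ be the box of radius $R^{1/50}$ around $v$, intersected with $Q$. For a sign $s$, maximize $E^+$ with all sites outside $B_v$ clamped to $s$. Let $\tilde x^s_v$ be the resulting sign at $v$.

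If $\tilde x_v^s\ne s$, the hull of the cluster of $v$ in this local optimum lies in $B_v$. It belongs to some $\mathcal A(v,p)$, and its boundary is broken. Applying (14) to the clamped problem gives

$$\Pr[\tilde x_v^s\ne s]\le\sum_{p\ge1}2e^{-c\sqrt p/\sigma^2}=:\theta/2.$$

The variables $\tilde x_v^s$ are independent at distances beyond $2R^{1/50}$. By Chebyshev's inequality, their sum is within $R^2$ of its mean, except with probability $O(R^{-1/2})$.

Next, if the sea of $x^+$ has sign $s$, then $x^+=\tilde x^s$. Indeed, by supermodularity, clamping sites to $s$ can only move the other sites toward $s$. Conversely, a cluster of sign $-s$ containing $v$ lies within $B_v$. All sites adjacent to it already have sign $s$, so it survives the clamping.

It remains to identify $s$. The variable $\max E^+-\max E^-$ has mean zero and is $2R^{1.5}$-Lipschitz in $\xi$. So, except with probability smaller than any power of $1/R$,

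$$\sum_vx_v^+\ge\frac{\max E^+-\max E^-}{2f}\ge-R^{2.95}.$$

A negative sea would give $\sum_vx_v^+\le-(1-\theta)R^3+R^2$. Hence the sea is positive, and $x^+=\tilde x^+$. The corresponding statements for $x^-$ follow by reversing all signs.

Define

$$m_R=\sum_{v\in Q}\mathbb E\tilde x_v^+,\qquad \chi_R=\sum_{v\text{ in one face}}(\mathbb E\tilde x_v^+)^2.$$

Part (a) follows. By the symmetries of the cube, $\chi_R$ does not depend on the face, and the locally defined states of two touching cubes have mean overlap $ss'\chi_R$. The variance of this overlap is $O(R^{2.04})$, so Chebyshev's inequality gives (c).

**Step 4: Proof of (b).** Since $\omega(Q)\le7R^2$, we may assume $D_Q(x)\le7R^{1.9}$. By (13), (15) and Step 2, the state $x$ has a sea, with $p=8R^{1.9}$. By symmetry, let the sea be positive.

Let $B$ run over the components of $\{x>x^+\}$ and of $\{x<x^+\}$. Let $x^B$ be $x^+$ reversed on $B$. Supermodularity, together with additivity over nonadjacent sets, gives

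$$D^+(x)\ge D^+(x\vee x^+)+D^+(x\wedge x^+)=\sum_BD^+(x^B). \tag{16}$$

We claim that each $B$ satisfies

$$|B|\le R^{1/50}\quad\text{or}\quad D^+(x^B)\ge R^{-0.1}\omega(B). \tag{17}$$

A component of $\{x>x^+\}$ lies in a negative cluster of $x^+$, so it satisfies the first alternative.

A component $B$ of $\{x<x^+\}$ lies outside the sea of $x$. Thus $B\subseteq A$ for a set with $|\partial A|\le8R^{1.9}$ and $|A|=o(R^3)$. Enlarge $A$ by all negative clusters of $x^+$ that contain an endpoint of an edge in $\partial A$. This adds $O(R^{1.92})$ sites, so the enlarged set has a hull.

The enlarged set contains the negative cluster of $x^B$ that contains $B$. That cluster therefore has a hull $A'$, whose boundary is a broken contour of $x^B$. If $|\partial A'|<p_0$, then $|B|\le R^{1/50}$. Otherwise, (15) and (12) give $D^+(x^B)\ge|\partial A'|\ge\omega(B)/C$. This proves (17).

Call $v$ *fragile* if some $x'$ with $x'_v\ne x_v^+$ has $D^+(x')\le2R^{-0.08}$. If $B$ violates the second alternative of (17), then it satisfies the first, and all its sites are fragile.

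As in Lemma 6, a site is fragile with probability $O(R^{-0.08})$. By Markov's inequality, the fragile sites have total weight at most $R^{1.94}$, except with probability $O(R^{-1/50})$. On this event, (13), (16) and (17) yield

$$D_Q(x)\ge R^{-0.1}\operatorname{dist}(x,x^+)-R^{1.84}-2R^{1.6}.$$

This proves (b) for large $R$. □
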